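# Linear Regression on a Curve: When Do Cluster Estimates Average to the Marginal Effect?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average of cluster-level least squares slopes estimates the mean coefficient of a linear model under arbitrary within-cluster error dependence. This article asks when it estimates the average marginal effect if the regression function is not linear. We give a complete answer for independently sampled regressors, in any dimension and for any cluster sizes that leave a residual degree of freedom. Up to affine transformations, exactly one regressor distribution makes the estimator unbiased for every regression function. It is elliptical but never normal: its density decays like $|x|^{-\bar N}$, where $\bar N$ is the average cluster size. It is the unique extremal of a sharp inequality between entropy and the expected log-determinant of the sample covariance matrix. The normal law of Stein and Yitzhaki is its limit for large clusters. For normal regressors we obtain the bias in closed form, and we show that unequal cluster sizes can make a superblock test of parameter constancy reject when all clusters share one curve.

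**Key Words:** Mean group estimator, average derivative, misspecification, Stein's lemma, entropy inequality.

**JEL Classification:** C13, C21

## 1 Introduction

A simple way to handle clustered data is to run one regression in each cluster and average the results. This is the mean group estimator of Pesaran and Smith (1995). Dey, Basak and Das (2026) develop it for cross-sections with unbalanced clusters. They show that it tolerates strong error dependence, random coefficients and dominant clusters, whereas pooled ordinary least squares (POLS) can be inconsistent.

Their theory assumes a linear mean. Their application fits five competing forms of the Engel curve to clusters of 5 to 18 households, and these forms cannot all be correct. When a line is fitted to a curve, its slope is commonly read as an average marginal effect. We ask for which regressor distributions this reading of the averaged cluster slope is correct, whatever the curve. Each regression uses only a few observations, so its finite-sample bias remains however many clusters are averaged. The answer is known in two extreme cases.

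*Example 1*: In an infinitely large cluster the slope is $\operatorname{Var}(X)^{-1}\operatorname{Cov}(X,m(X))$. It equals $\mathbb E\nabla m(X)$ for every curve $m$ if and only if $X$ is normal. This is Stein's identity and its converse (Stein, 1981; Yitzhaki, 1996).

*Example 2*: With one regressor and two noiseless observations, the slope is the average of $m'$ between $X_1$ and $X_2$. It is unbiased for $\mathbb Em'(X)$ for every $m$ precisely when a uniform point between $X_1$ and $X_2$ has the law of $X_1$. Van Assche (1987) showed that the only nondegenerate laws with this property are Cauchy.

The literature on regression as a weighted average of marginal effects studies the population slope of Example 1 (Yitzhaki, 1996; Graham and Pinto, 2022; Kolesár and Plagborg-Møller, 2025). Buja et al. (2019) discuss the interplay of nonlinearity and random regressors. Dereziński, Warmuth and Hsu (2022) make least squares unbiased for the population slope by sampling the regressors dependently. We know of no characterization for any sample size between the two examples.

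Our answer is connected to an entropy inequality. For two points on the line, that inequality is the logarithmic Hardy–Littlewood–Sobolev inequality of Carlen and Loss (1992) and Beckner (1993). Cai (2025) gives an affine version for two points in higher dimension. Valdimarsson (2012) treats powers of the volume of a simplex, that is, $d+1$ points in $\mathbb R^d$, where a projective symmetry is available. A regression with residual degrees of freedom has more points and lacks that symmetry. Our question also requires all critical points of the functional to be identified, and not only its extremals.

In summary, we prove that each distribution of cluster sizes admits exactly one unbiased design up to affine maps. We determine its shape, its tails and its large-cluster limit. No symmetry, smoothness or tail condition is assumed of the design.

The proof draws on three earlier ideas.

- Ellipticity comes from an infinitesimal form of continuous Steiner symmetrization. Carrillo et al. (2019) and Milman, Shabelman and Yehudayoff (2025) use such symmetrization to classify other critical points.
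- Radial densities are decomposed into layers of equal mass, as in Delgadino, Yan and Yao (2022). They interpolate the heights of the layers, which gives the entropy term the wrong curvature for our purpose. We interpolate the logarithms of the radii.
- Jensen's inequality shows that a critical point is a minimizer, as in Calvez and Carrillo (2012).

The main new tool is Lemma 6.4, a convexity property of random determinants in the spirit of the (B) theorem of Cordero-Erausquin, Fradelizi and Maurey (2004).

Section 2 gives the model and the characterization. Section 3 contains the entropy inequality and the consequences for normal regressors, POLS and superblocks. Section 4 gives numerical values, and Section 5 concludes. Proofs are collected in the Appendix.

## 2 Model with a Nonlinear Mean

Individual $i$ of cluster $g$ has regressors $X_{gi}\in\mathbb R^d$, not counting the constant, and response

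$$Y_{gi}=m(X_{gi})+X_{gi}'u_g+\epsilon_{gi},\qquad i=1,\dots,N_g,\quad g=1,\dots,G. \tag{1}$$

An affine $m$ gives the random coefficient model of Dey, Basak and Das (2026), with the random intercept absorbed in the error.

**Assumption 1.** The $X_{gi}$ are independent draws from a distribution $F$ on $\mathbb R^d$, and $N_g\ge d+2$ for every $g$.

**Assumption 2.** The $u_g$ are independent of each other and of the regressors, with mean zero and a common finite covariance matrix, possibly zero. Given the regressors, the vectors $\epsilon_g$ have mean zero, are uncorrelated across clusters, and have covariance matrices $\Omega_g$ with uniformly bounded diagonals.

The size condition gives each cluster regression at least one residual degree of freedom. Error dependence within a cluster is unrestricted. The parameter of interest is the average marginal effect

$$\theta(m)=\int\nabla m\,\mathrm dF .$$

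### 2.1 The Estimator

For points $x_1,\dots,x_n$ with mean $\bar x$, write

$$S_n=\sum_{i=1}^n(x_i-\bar x)(x_i-\bar x)',\qquad b_n[m]=S_n^{-1}\sum_{i=1}^n(x_i-\bar x)\,m(x_i).$$

Let $\hat\beta_g$ be the least squares slope in cluster $g$, fitted with an intercept, and let $\hat{\bar\beta}=G^{-1}\sum_g\hat\beta_g$.

Let $\nu$ be the empirical distribution of $N_1,\dots,N_G$, with mean $\bar N$. Throughout, $N$ has law $\nu$ and is independent of a sequence $X_1,X_2,\dots$ of independent draws from $F$. Both $S_N$ and $b_N[m]$ are evaluated at $X_1,\dots,X_N$.

**Definition 2.1.** The law $F$ is *regular* if $S_N$ is almost surely invertible and $\mathbb E(\operatorname{tr}S_N^{-1})^{1/2}<\infty$. It is *exact* for $\nu$ if it is regular and

$$\mathbb E\,b_N[m]=\theta(m)\qquad\text{for every }m\in C_c^\infty(\mathbb R^d). \tag{2}$$

Regularity is the condition for the estimator to have a mean under independent normal errors. It is weaker than Assumption 3 of Dey, Basak and Das. For regular $F$ and bounded $m$, Assumption 2 gives $\mathbb E\hat{\bar\beta}=\mathbb E\,b_N[m]$. Thus (2) says that $\hat{\bar\beta}$ is unbiased for the average marginal effect.

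### 2.2 The Characterization

**Theorem 2.1.** *For every $d\ge1$ and all cluster sizes $N_g\ge d+2$, there is a probability density $f_\nu$ on $\mathbb R^d$ with the following properties.*

*(i) A distribution is exact for $\nu$ if and only if it is the image of $f_\nu$ under an invertible affine map.*

*(ii) The density $f_\nu$ is positive, continuous and a nonincreasing function of $|x|$. For some $0<c<\infty$,*

$$f_\nu(x)\sim c\,|x|^{-\bar N}\qquad\text{as }|x|\to\infty .$$

*(iii) Under an exact law, (2) holds for every $m\in C^1$ such that $|m(x)|+|\nabla m(x)|=O(|x|^\gamma)$ at infinity for some $\gamma<\bar N-d$.*

An exact law therefore has the tails of a multivariate $t$ distribution with $\bar N-d$ degrees of freedom. The tail exponent depends on the cluster sizes only through their average, however unbalanced they are.

**Corollary 2.1.** *Let Assumptions 1 and 2 hold, and let $F$ be regular but not an affine image of $f_\nu$. This covers every regular $F$ that is not elliptical or that has a finite moment of order $\bar N-d$. Then there is an $m\in C_c^\infty$ such that, as $G\to\infty$ with $\nu$ fixed, $\hat{\bar\beta}$ converges in probability to a limit other than $\theta(m)$.*

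**Remark 1.** Suppose each cluster has its own regressor law $F_g$ and its own unrestricted curve $m_g$. Apply the theorem one cluster at a time. The estimator is then unbiased for $G^{-1}\sum_g\int\nabla m_g\,\mathrm dF_g$ if and only if each $F_g$ is an affine image of the exact law for size $N_g$. Regressors that share a cluster-level location and scale effect are covered by conditioning on that effect.

## 3 The Exact Law and the Normal Law

### 3.1 A Sharp Entropy Inequality

Let $\mathcal D$ be the class of probability densities $q$ on $\mathbb R^d$ with $\int q\log(1+|x|)<\infty$ and $\int q|\log q|<\infty$. Put

$$L_n=\tfrac12\log\det\frac{S_n}{n-1},\qquad \Phi_\nu(q)=\mathbb E_qL_N+\int q\log q ,$$

where $\mathbb E_q$ means that the points are drawn from $q$. The Appendix shows that $\Phi_\nu$ is finite on $\mathcal D$. It is invariant under invertible affine maps.

The functional is relevant because the least squares weights are the gradient of $L_n$:

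$$\nabla_{x_i}L_n=S_n^{-1}(x_i-\bar x),\qquad b_n[m]=\sum_i m(x_i)\nabla_{x_i}L_n,\qquad \sum_i|\nabla_{x_i}L_n|^2=\operatorname{tr}S_n^{-1}. \tag{3}$$

**Theorem 3.1.** *For every $q\in\mathcal D$,*

$$-\int q\log q\ \le\ \frac12\,\mathbb E_q\log\det\frac{S_N}{N-1}-\Phi_\nu(f_\nu).$$

*Equality holds if and only if $q$ is an invertible affine image of $f_\nu$.*

The normal law maximizes entropy for a given covariance determinant. Theorem 3.1 is the analogue in which the covariance matrix is estimated from one cluster. The next theorem recovers Example 1 in the limit.

**Theorem 3.2.** *Fix $d$. As $\min_gN_g\to\infty$, the $L^1$ distance from $f_\nu$ to the set of normal densities tends to zero.*

### 3.2 Normal Regressors

At finite cluster sizes the normal law is not exact, and the quantity being estimated can be written down.

**Theorem 3.3.** *Let $F$ be a nondegenerate normal law with mean $\mu$, and let $n\ge d+2$. Let $m\in C^1$ have a gradient of polynomial growth. Then*

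$$\mathbb E\,b_n[m]=\mathbb E\,\nabla m\big(\mu+\kappa(X-\mu)\big),\qquad \kappa^2=\frac{1+(n-1)B^2}{n},$$

*where $X\sim F$ and $B\sim\operatorname{Beta}(n-1,1)$ are independent. Moreover,*

$$\mathbb E\kappa^2=1-\frac{2(n-1)}{n(n+1)} .$$

A cluster slope thus averages marginal effects over a population contracted towards its mean. The contraction depends on the cluster size but not on the number of regressors.

### 3.3 Pooled Least Squares and Superblocks

Given the regressors, the mean of the POLS slope is $b_n[m]$ for a single cluster of size $\sum_gN_g$. By Theorem 2.1(ii), no law is exact for two different average cluster sizes. Hence, when $G\ge2$, no design makes both POLS and $\hat{\bar\beta}$ unbiased for all curves.

The dependence on cluster size also affects the test of parameter constancy of Dey, Basak and Das. With $D$ superblocks of $P$ clusters each and $k=d+1$ coefficients, their statistic is

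$$Z=\frac{T_{SB}-kD}{\sqrt{2kD}},\qquad T_{SB}=\sum_{l=1}^D(\tilde\beta_l-\tilde\beta)'\tilde V_l^{-1}(\tilde\beta_l-\tilde\beta).$$

Here $\tilde\beta_l$ and $P\tilde V_l$ are the sample mean and covariance of the cluster coefficient vectors in superblock $l$, and $\tilde\beta$ is the overall mean.

**Corollary 3.1.** *Let $d=1$, $m(x)=x^3$ and $u_g=0$, and let all regressors and errors be independent standard normal variables. Let half of the superblocks have clusters of size 5, and the other half clusters of size 18. Then $Z\to\infty$ in probability as $P\to\infty$, for any sequence of even $D$.*

All superblocks here are samples from the same population. This does not contradict the theory of the test, which assumes a linear mean. It shows that a rejection need not indicate heterogeneity when the line is an approximation.

## 4 Numerical Illustration

Table 1 evaluates Theorem 3.3 for one standard normal regressor and $m(x)=x^3$. The average marginal effect is 3, which is also the population slope targeted by POLS. The entries come from the closed form and hold for every $G$.

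**Table 1.** Mean of the averaged cluster slope under a cubic curve

| Common cluster size | 3 | 5 | 10 | 18 | 50 |
|---|---|---|---|---|---|
| $\mathbb E\hat{\bar\beta}$ | 2.000 | 2.200 | 2.509 | 2.702 | 2.885 |
| Relative bias (%) | −33.3 | −26.7 | −16.4 | −9.9 | −3.8 |

For clusters of 5 to 18 observations, the estimator understates the effect in this example by about 10 to 27 percent.

## 5 Conclusion

Averaged cluster slopes recover the average marginal effect of every curve under exactly one affine family of regressor laws. The family is determined by the cluster sizes, has tail exponent equal to their average, and approaches the normal family as the clusters grow. For normal, lognormal and bounded designs, reading the estimator as an average marginal effect therefore requires large clusters or a restriction on the curve.

We have no closed form for $f_\nu$. We also leave open the case of regressors with arbitrary dependence inside a cluster.

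## 6 Appendix

Constants $C$ may change from line to line, and $\log^-t=\max(-\log t,0)$. We use three known results.

**Result 6.1.**

(a) Marginals of log-concave functions are log-concave (Prékopa, 1973).

(b) The orthogonal projection onto $\mathbb R^d$ of a uniform point on the unit sphere of $\mathbb R^{d+2}$ is uniform on the unit ball. König and Kwapień (2001) use this fact with $d=1$ to study sums of uniform variables.

(c) Let $\mathcal K\subset(\mathbb R^d)^n$ be closed. Suppose that for every unit vector $e$ and all $y_1,\dots,y_n\perp e$, the set $\{t\in\mathbb R^n:(y_i+t_ie)_i\in\mathcal K\}$ is convex and symmetric about zero. Then $\int_{\mathcal K}\prod_iq(x_i)\le\int_{\mathcal K}\prod_iq^*(x_i)$ for every density $q$, where $q^*$ is its symmetric decreasing rearrangement. This is the form of the Rogers–Brascamp–Lieb–Luttinger inequality due to Christ (1984); see also Paouris and Pivovarov (2017).

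Part (c) is needed only for Theorem 3.1.

### A fixed-point equation

Consider the following condition, where $\Pi$ ranges over affine hyperplanes:

$$\sup_\Pi\int\log^-\operatorname{dist}(x,\Pi)\,\mathrm dF(x)<\infty . \tag{4}$$

Under (4), points drawn from $F$ are almost surely in general position. Let $\mu$ and $S_-$ be the mean and scatter matrix of $X_2,\dots,X_N$, and let $A=\frac{N-1}{N}S_-^{-1}$. Adding a point $x$ changes the scatter matrix to $S_-+\frac{N-1}N(x-\mu)(x-\mu)'$. Up to a term free of $x$, therefore, $L_N(x,X_2,\dots,X_N)$ equals

$$\ell(x)=\tfrac12\log\{1+(x-\mu)'A(x-\mu)\}.$$

Define

$$U_F(x)=\mathbb E[N\{\ell(x)-\ell(0)\}],\qquad \psi_F(x)=\mathbb E[N\nabla\ell(x)],\qquad \Psi_F(x)=\mathbb E[N|\nabla\ell(x)|].$$

**Lemma 6.1.** *Suppose that (4) holds.*

*(a) $U_F$ is finite and continuous, with weak gradient $\psi_F$. The integrals of $\Psi_F$ over translates of $[0,1]^d$ are uniformly bounded.*

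*(b) $U_F(x)/\log|x|\to\bar N$ as $|x|\to\infty$.*

*(c) If also $\int\log(1+|x|)\,\mathrm dF<\infty$, then $L_n$ is integrable for every $n\ge d+1$. Further, $U_F(x)-\bar N\log(1+|x|)$ is bounded and converges along every ray.*

**Proof.** Take $d+1$ points, and let $\delta_i$ be the distance from $x_i$ to the hyperplane through the others. Up to a constant, $L_{d+1}$ is the log-volume of their simplex, so $|\nabla_{x_i}L_{d+1}|=1/\delta_i$. By (3), $\operatorname{tr}S_{d+1}^{-1}=\sum_i\delta_i^{-2}$. Adding points increases the scatter matrix. Hence (4) gives

$$\mathbb E\log(1+\operatorname{tr}S_n^{-1})<\infty\qquad(n\ge d+1). \tag{5}$$

Since $N-1\ge d+1$, the variable $a=\|A\|^{1/2}$ satisfies $\mathbb E\log(1+a)<\infty$.

The function $e^\ell$ is convex, $a$-Lipschitz and at least one. Consequently

$$|\ell(x)-\ell(y)|\le\log(1+a|x-y|). \tag{6}$$

Almost surely $\ell(x)/\log|x|\to1$. Dominated convergence now gives the continuity of $U_F$ and part (b).

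Along any line, $\ell$ first decreases and then increases. By (6), its variation over a unit segment is at most $2\log(1+a)$. The integral of $|\nabla\ell|$ over a unit cube is thus at most $2d\log(1+a)$. Fubini's theorem completes (a).

In (c), the integrability of $L_n$ follows from (5) and the logarithmic moment. We also have $0\le\ell(0)\le\log(1+a|\mu|)$ and

$$\frac{1}{1+|\mu|+\|A^{-1}\|^{1/2}}\le\frac{e^{\ell(x)}}{1+|x|}\le(1+a)e^{\ell(0)} .$$

So $|\ell(x)-\ell(0)-\log(1+|x|)|$ has an integrable bound free of $x$. The expression inside the absolute value converges along each ray, and dominated convergence applies. ∎

**Lemma 6.2.** *$F$ is exact if and only if it satisfies (4) and has a density $f$ proportional to $e^{-U_F}$. In that case*

$$C^{-1}(1+|x|)^{-\bar N}\le f(x)\le C(1+|x|)^{-\bar N}, \tag{7}$$

*and the conclusion of Theorem 2.1(iii) holds.*

**Proof.** Let $F$ be exact. By (2), (3) and regularity,

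$$\Big|\int\nabla m\,\mathrm dF\Big|\le C\|m\|_\infty\qquad(m\in C_c^\infty). \tag{8}$$

A cutoff extends (8) to bounded smooth functions with bounded gradient. Take $m(x)=\arctan\{(e'x-t)/\varepsilon\}$ with $|e|=1$. This gives $F(|e'x-t|\le\varepsilon)\le C\varepsilon$ uniformly in $e$ and $t$, and (4) follows.

Applying (8) to translates of $m$ shows that a shift by $z$ changes $F$ by at most $C|z|$ in total variation. So $F$ is the total variation limit of its mollifications, and it has a density $f$.

By exchangeability,

$$\int\Psi_Ff=\mathbb E\sum_i|\nabla_{x_i}L_N|,\qquad \mathbb E\,b_N[m]=\int m\,\psi_Ff . \tag{9}$$

The first quantity is finite by regularity. Thus (2) says that $f\in W^{1,1}$ with $\nabla f=-\psi_Ff$. Both $f$ and the locally bounded function $U_F$ have versions that are absolutely continuous on almost every line parallel to an axis. The product rule on these lines shows that $fe^{U_F}$ has zero weak gradient, so it is constant.

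Conversely, suppose that (4) holds and $f\propto e^{-U_F}$. Since $\bar N>d$, Lemma 6.1(b) gives $f$ a logarithmic moment, and Lemma 6.1(c) gives (7). Summing over unit cubes,

$$\int(1+|x|)^\gamma(1+\Psi_F)f<\infty\qquad(\gamma<\bar N-d). \tag{10}$$

Regularity follows from (9) and the inequality $(\operatorname{tr}S_N^{-1})^{1/2}\le\sum_i|\nabla_{x_i}L_N|$. As $\nabla f=-\psi_Ff$, integration by parts gives (2) for $m\in C_c^1$. A cutoff and (10) extend it to the class in Theorem 2.1(iii). ∎

### Exact laws are elliptical

Both sides of (2) transform in the same way under an invertible affine change of regressors, so such changes preserve exactness.

**Lemma 6.3.** *Every exact law has an invertible affine image whose density is a nonincreasing function of $|x|$.*

**Proof.** Let $f$ be the continuous density from Lemma 6.2. Write $x=(y,t)\in\mathbb R^{d-1}\times\mathbb R$, with $y$ absent if $d=1$.

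*Step 1: an identity for midpoints.* The region $\Gamma=\{(x,h):0<h<f(x)\}$ has volume one. For $(y,t,h)\in\Gamma$, let $I$ be the component containing $t$ of the bounded open set $\{t':f(y,t')>h\}$. Let $c$ be the midpoint of $I$. By (7), $|c|\le Ch^{-1/\bar N}$, and so

$$\int_0^{f(x)}|c|\,\mathrm dh\le C(1+|x|)^{1-\bar N}.$$

Since $\bar N-1>d$, Lemma 6.1(a) gives $\int_\Gamma|c|\Psi_F<\infty$. This justifies the uses of Fubini's theorem below.

At both ends of $I$ we have $f=h$, so $U_F$ takes the same value there. Integrating over each component gives $\int_\Gamma c\,\partial_tU_F=0$. If $(y_i,t_i,H_i)$ are independent and uniform on $\Gamma$, with intervals $I_i$ and midpoints $c_i$, this reads

$$\mathbb E\sum_{i\le N}c_i\,\partial_{t_i}L_N=0 .$$

Let $M$ be the $N\times N$ residual projection for regression on the constant and $y$. Put $\mathbf t=(t_i)$ and $\mathbf c=(c_i)$. Then $\det S_N$ is $|M\mathbf t|^2$ times a function of the $y_i$. Therefore

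$$\mathbb E\,\frac{\langle M\mathbf t,M\mathbf c\rangle}{|M\mathbf t|^2}=0 . \tag{11}$$

*Step 2: the midpoints lie on a hyperplane.* Condition on $N$ and all $(y_i,H_i,I_i)$. Then $\mathbf t=\mathbf c+\zeta$, where $\zeta$ is uniform on a box centred at zero. Suppose that $z=M\mathbf c\ne0$. For $\lambda>0$ put

$$\gamma_\lambda(s)=\mathbb E_\zeta\exp(-\lambda|M\zeta+sz|^2).$$

This function is even, analytic, positive and log-concave, by Result 6.1(a). It tends to zero at infinity. If $\gamma_\lambda'(1)$ were zero, the function would be constant on $[-1,1]$ and hence everywhere. So $\gamma_\lambda'(1)<0$, and

$$\mathbb E_\zeta\frac{\langle M\zeta+z,z\rangle}{|M\zeta+z|^2}=-\int_0^\infty\frac{\gamma_\lambda'(1)}{2\lambda}\,\mathrm d\lambda>0 .$$

When $z=0$ the ratio vanishes. Thus (11) forces $M\mathbf c=0$ almost surely.

The $c_i$ are therefore the values of one affine function at the $y_i$. The first $d$ pairs $(y_i,c_i)$ determine that function almost surely, and the next pair is independent of them. By Fubini's theorem there is a nonrandom affine function $\alpha$ with $c=\alpha(y)$ almost everywhere on $\Gamma$.

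Different components have different midpoints. For almost every $(y,h)$, the set $\{t:f(y,t)>h\}$ is thus empty or an interval centred at $\alpha(y)$. Integrating over $h$ and using continuity, we see that $f(y,t)$ is a nonincreasing function of $|t-\alpha(y)|$ for every $y$.

*Step 3: all directions.* Transform $F$ so that the uniform law on $\{f>\frac12\max f\}$ has mean zero and identity covariance. Every affine symmetry of $f$ preserves this set and is therefore orthogonal.

Steps 1 and 2 apply in any direction $e$. They give an affine symmetry whose linear part reverses $e$ and fixes a hyperplane. Being orthogonal, it is the reflection in $e^\perp$. These reflections generate the orthogonal group, so $f$ is radial. Monotonicity follows from Step 2. ∎

### Convexity in the logarithms of the radii

Let $\xi,\xi_1,\xi_2,\dots$ be independent and uniform on the unit ball of $\mathbb R^d$. For $t\in\mathbb R^n$ with mean $\bar t$, define

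$$K_n(t)=\mathbb E\,L_n(e^{t_1}\xi_1,\dots,e^{t_n}\xi_n).$$

**Lemma 6.4.** *For $n\ge d+1$, the function $K_n$ is convex and Lipschitz, and*

$$K_n(t)-d\,\bar t\ \ge\ \frac1n\max_{i,j}|t_i-t_j|-C . \tag{12}$$

**Proof.** *Step 1: bounds.* Clearly $K_n(t)\le d\max_it_i+C$. For a lower bound, order the points so that $t_1\ge\dots\ge t_n$. We have

$$\det S_n\ge\det S_{d+1}=\frac1{d+1}\prod_{j\le d}\operatorname{dist}\big(x_j,\operatorname{aff}(x_{j+1},\dots,x_{d+1})\big)^2 .$$

The uniform law on the ball satisfies (4), so $K_n(t)\ge t_1+\dots+t_d-C$. Now (12) follows from

$$t_1+\dots+t_d-d\,\bar t=\frac1n\sum_{i\le d<j}(t_i-t_j).$$

A convex function of linear growth is Lipschitz, so it remains to prove convexity.

*Step 2: lifting to $d+2$ dimensions.* Let $B$ have $d$ linearly independent columns, and let $\Xi$ be a standard normal matrix of the same shape. Then

$$\mathbb E\log|\det\Xi'B|=\tfrac12\log\det B'B+\text{const}. \tag{13}$$

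Apply (13) to the centred data matrix and condition on $\Xi$. It suffices to prove, for fixed $v_1,\dots,v_n\in\mathbb R^d$, the convexity of

$$t\mapsto\mathbb E\log\Big|\det\sum_ie^{t_i}v_i\xi_i'\Big| .$$

Let $\eta_i$ be independent and uniform on the unit sphere of $\mathbb R^{d+2}$, and let $J_0=\sum_ie^{t_i}v_i\eta_i'$. By Result 6.1(b) we may take $\xi_i=O'\eta_i$, where $O=\Xi(\Xi'\Xi)^{-1/2}$ for a new $(d+2)\times d$ standard normal matrix $\Xi$. Using (13) again, the function above is, up to a constant,

$$\mathbb E\,\mathcal L(J_0),\qquad\text{where }\mathcal L(J)=\tfrac12\log\det JJ' .$$

*Step 3: smoothing.* Let $J$ be $J_0$ plus an independent matrix with independent $N(0,\varepsilon^2)$ entries. As a function of one row, $\mathcal L$ is, up to a constant, the log-length of a three-dimensional projection of that row, or else identically $-\infty$. It is therefore subharmonic in each row, and $\mathbb E\mathcal L(J)\ge\mathbb E\mathcal L(J_0)$. Fatou's lemma gives the reverse inequality in the limit $\varepsilon\to0$. So it suffices to treat a fixed $\varepsilon>0$.

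Put $W=(JJ')^{-1}$ and $R=I_{d+2}-J'WJ$. The matrix $R$ is an orthogonal projection of rank two. Along any path of full-rank matrices,

$$(J'W)^{\cdot}=R\dot J'W-J'W\dot JJ'W,\qquad \dot R=-R\dot J'WJ-J'W\dot JR . \tag{14}$$

We will differentiate $\mathcal L$ twice, and products of an entry of $J'W$ with an entry of $R$ once. By (14), all these derivatives are $O(1+\operatorname{tr}W)$. The trace of $W$ is the sum of the inverse squared distances from each row to the span of the others. Each distance is measured in three dimensions, so $\mathbb E[\operatorname{tr}W\mid J_0]\le C\varepsilon^{-2}$.

The rank-deficient matrices have codimension three, so almost every line parallel to an axis avoids them. The classical derivatives are thus also weak derivatives. They commute with convolution by the normal density, which justifies the differentiations under the expectation that follow.

*Step 4: the second derivative.* Fix $t$ and a direction $a\in\mathbb R^n$. Define

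$$J_r=\sum_ia_i^re^{t_i}v_i\eta_i'\quad(r=1,2),\qquad Q=J'WJ_1,\qquad Q_2=J'WJ_2,\qquad T=J_1'WJ_1 .$$

Then $RQ=RQ_2=0$ and $T=Q'Q$. The first derivative of $\mathbb E\mathcal L(J)$ in the direction $a$ is $\mathbb E\operatorname{tr}Q$. By (14), the second is

$$\mathbb E\big[\operatorname{tr}Q_2-\operatorname{tr}(Q^2)+\operatorname{tr}(RT)\big]. \tag{15}$$

We show that the first two terms cancel in expectation. For a skew-symmetric matrix $\omega$, replacing each $\eta_i'$ by $\eta_i'e^{sa_i\omega}$ preserves the joint law of the $\eta_i$. At $s=0$ this motion has $\dot J=J_1\omega$ and $\dot J_1=J_2\omega$. By (14),

$$\dot Q=-R\omega T-Q\omega Q+Q_2\omega,\qquad \dot R=R\omega Q'-Q\omega R .$$

Since $\mathbb E[QR]$ does not change,

$$\mathbb E\big[-R\omega TR-Q\omega QR+Q_2\omega R+QR\omega Q'-Q^2\omega R\big]=0 . \tag{16}$$

Take $\omega=e_je_l'-e_le_j'$, read off entry $(j,l)$, and sum over $j$ and $l$. This operation sends a product $B_1\omega B_2$ to $\operatorname{tr}B_1\operatorname{tr}B_2-\operatorname{tr}(B_1B_2')$. Using $\operatorname{tr}R=2$, $RQ=RQ_2=0$ and $Q'Q=T$, the five signed terms of (16) become

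$$-\operatorname{tr}(RT),\qquad \operatorname{tr}(RT),\qquad 2\operatorname{tr}Q_2,\qquad 0,\qquad -2\operatorname{tr}(Q^2).$$

Hence $\mathbb E\operatorname{tr}Q_2=\mathbb E\operatorname{tr}(Q^2)$. The second derivative (15) is therefore $\mathbb E\operatorname{tr}(RQ'QR)\ge0$. ∎

### The radial problem

Every $q\in\mathcal D$ satisfies (4). To see this, let $q_0$ be the standard multivariate Cauchy density, whose one-dimensional marginals are standard Cauchy. Jensen's inequality gives

$$\tfrac12\int q\log^-\operatorname{dist}(x,\Pi)\le\int q\log\frac q{q_0}+\log\int q_0\max\{1,\operatorname{dist}(x,\Pi)^{-1/2}\},$$

and the right side is bounded in $\Pi$. So $\Phi_\nu(q)$ is finite by Lemma 6.1(c), and $\log|x|$ is integrable under $q$.

Let $\mathcal R$ consist of the members of $\mathcal D$ that are nonincreasing functions of $|x|$. Both classes are convex.

For $q\in\mathcal R$, let $(X,H)$ be uniform under the graph of $q$. The height $H$ has density $h\mapsto\operatorname{vol}\{q>h\}$. Let $h_q$ be its quantile function, and let $e^{\phi_q(s)}$ be the radius of the ball $\{q>h_q(s)\}$. With $s$ uniform on $(0,1)$ and independent of $\xi$, the vector $e^{\phi_q(s)}\xi$ has density $q$. In particular, $\phi_q\in L^1(0,1)$. If $V_d$ is the volume of the unit ball, then

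$$h_q(u)=V_d^{-1}\int_0^ue^{-d\phi_q(s)}\,\mathrm ds,\qquad \int q\log q=1+\int_0^1\log h_q(u)\,\mathrm du . \tag{17}$$

The first formula integrates the reciprocal of the density of $H$. The second follows from $\mathbb E[\log H\mid X]=\log q(X)-1$.

**Lemma 6.5.** *If $f\in\mathcal R$ is exact and $q\in\mathcal R$, then $\Phi_\nu(q)\ge\Phi_\nu(f)$. Equality implies that $q$ is a rescaling of $f$.*

**Proof.** Write $\phi=\phi_f$, $h=h_f$, $h'=V_d^{-1}e^{-d\phi}$ and $\delta=\phi_q-\phi$. With $s_i$ independent and uniform on $(0,1)$, put

$$\Lambda(r)=\mathbb E\big[NK_N(r,\phi(s_2),\dots,\phi(s_N))\big].$$

Up to additive constants, $\Lambda(r)$ equals $\mathbb E\,U_f(e^r\xi)$, and by Lemma 6.2 this equals $-\mathbb E\log f(e^r\xi)$. The average of a continuous function over a ball is differentiable in the radius. Since $f=h(s)$ on the sphere of radius $e^{\phi(s)}$,

$$\Lambda'(\phi(s))=d\,h'(s)\int_{\{f>h(s)\}}\log\frac f{h(s)}=d\,h'(s)\int_s^1\frac{\mathrm du}{h(u)} . \tag{18}$$

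For the last equality, note that both integrals equal $\int_{h(s)}^\infty\operatorname{vol}\{f>z\}\,\mathrm dz/z$.

Let $\lambda(t)$ be the subgradient of least norm of $K_n$ at $t$. By Lemma 6.4 it exists and is bounded. It is Borel measurable and commutes with permutations. Evaluate it at $(\phi(s_1),\dots,\phi(s_N))$. Then $\mathbb E[N\lambda_1\mid s_1=s]$ is a subgradient of $\Lambda$ at $\phi(s)$, so it equals (18). The subgradient inequality gives

$$\mathbb E_qL_N-\mathbb E_fL_N\ge\int_0^1\delta(s)\Lambda'(\phi(s))\,\mathrm ds=\int_0^1\frac d{h(u)}\int_0^u\delta(s)h'(s)\,\mathrm ds\,\mathrm du . \tag{19}$$

Fubini's theorem applies because $\delta\in L^1$ and (18) is bounded.

By (17) and Jensen's inequality,

$$\log\frac{h_q(u)}{h(u)}=\log\Big(\frac1{h(u)}\int_0^ue^{-d\delta(s)}h'(s)\,\mathrm ds\Big)\ge-\frac d{h(u)}\int_0^u\delta(s)h'(s)\,\mathrm ds .$$

Integrating over $u$ and adding (19) yields $\Phi_\nu(q)\ge\Phi_\nu(f)$. Equality requires equality in Jensen's inequality for almost every $u$. Then $\delta$ is constant almost everywhere, which means that $q$ is a rescaling of $f$. ∎

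**Lemma 6.6.** *$\Phi_\nu$ is bounded below on $\mathcal R$. Let $q_j\in\mathcal R$ satisfy $\sup_j\Phi_\nu(q_j)<\infty$. After rescaling, a subsequence converges in $L^1$ to some $q\in\mathcal R$. Along it, $\Phi_{\nu'}(q)\le\liminf_j\Phi_{\nu'}(q_j)$ for every distribution $\nu'$ of cluster sizes.*

**Proof.** Let $X=e^\rho\xi$ have density $q$, where $\rho$ is integrable and independent of $\xi$. Then $\log|X|$ has density

$$p(\tau)=d\,\mathbb E\big[e^{d(\tau-\rho)}\mathbf 1\{\tau<\rho\}\big]\le d .$$

A change of variables gives, with $\rho_i$ independent copies of $\rho$,

$$\Phi_\nu(q)=\mathbb E\big[K_N(\rho_1,\dots,\rho_N)-d\,\bar\rho\big]+\int p\log p+\text{const}. \tag{20}$$

For every $\varepsilon>0$ we have the pointwise inequality

$$p\log p+\varepsilon|\tau|p+e^{-\varepsilon|\tau|}\ge0 . \tag{21}$$

Rescale so that $\mathbb E\rho=0$, in which case $\mathbb E|\rho_1-\rho_2|\ge\mathbb E|\rho|$. By (12), and by (21) with $\varepsilon$ small, $\Phi_\nu(q)\ge C^{-1}\mathbb E|\rho|-C$. This proves the lower bound.

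It also shows that the variables $\rho^{(j)}$ of the rescaled $q_j$ are bounded in $L^1$. Along a subsequence they converge in law to an integrable $\rho$. Let $q$ be the density of $e^\rho\xi$. It lies in $\mathcal R$ by (21) and the bound $p\le d$.

The densities $p_j$ converge to $p$ outside the atoms of $\rho$, so $q_j\to q$ in $L^1$ by Scheffé's lemma. The first term of (20) is lower semicontinuous because its integrand is continuous and bounded below. For the second term, apply Fatou's lemma to (21), use the bound on $\int|\tau|p_j$, and let $\varepsilon\to0$. ∎

**Lemma 6.7.** *A minimizer of $\Phi_\nu$ over $\mathcal D$ is exact, and so is a minimizer over $\mathcal R$.*

**Proof.** For $f\in\mathcal D$, let $f^\sharp$ be the density proportional to $e^{-U_f}$. It belongs to $\mathcal D$ by Lemma 6.1(c).

If $f\in\mathcal R$, then $f^\sharp\in\mathcal R$. Indeed, $U_f$ is radial. To see that it is monotone, take $x_1=(0,r)$ in the notation of Lemma 6.3, and condition on $N$ and on $(y_i,H_i)$ for $i\ge2$. Then $(t_2,\dots,t_N)$ is uniform on a centred box. By Result 6.1(a), the probability that $|M(r,t_2,\dots,t_N)'|\le z$ is even and log-concave in $r$, so it is nonincreasing for $r\ge0$. Hence $U_f(0,r)$ is nondecreasing for $r\ge0$.

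In either case, $f_\varepsilon=(1-\varepsilon)f+\varepsilon f^\sharp$ stays in the class. The expectation $\mathbb E_{f_\varepsilon}L_N$ is a polynomial in $\varepsilon$, with finite coefficients because $f_{1/2}\in\mathcal D$. Its linear coefficient is $\int U_f\,(f^\sharp-f)$. By convexity of $z\log z$,

$$\Phi_\nu(f_\varepsilon)\le\Phi_\nu(f)-\varepsilon\int f\log\frac f{f^\sharp}+O(\varepsilon^2).$$

The integral is positive unless $f=f^\sharp$. A minimizer therefore satisfies $f=f^\sharp$, and it is exact by Lemma 6.2. ∎

### Proofs of the main results

**Proof of Theorem 2.1.** By Lemma 6.6, $\Phi_\nu$ has a minimizer $f_\nu$ over $\mathcal R$. By Lemma 6.7 it is exact, and so are its invertible affine images.

Conversely, by Lemma 6.3 and (7), any exact law has an affine image $f\in\mathcal R$. Lemma 6.5 gives $\Phi_\nu(f_\nu)\ge\Phi_\nu(f)$. Since $f_\nu$ is a minimizer, equality holds, and $f$ is a rescaling of $f_\nu$. This proves (i).

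Part (ii) follows from $f_\nu\propto e^{-U_{f_\nu}}$, radial symmetry and Lemma 6.1(c). Part (iii) is contained in Lemma 6.2. ∎

**Proof of Corollary 2.1.** By Theorem 2.1, there is an $m\in C_c^\infty$ with $\mathbb E\,b_N[m]\ne\theta(m)$. The law of large numbers, applied to each cluster size, shows that the noiseless part of $\hat{\bar\beta}$ converges to $\mathbb E\,b_N[m]$. The average of the $u_g$ tends to zero.

Let $w_g$ be the square root of the trace of the inverse scatter matrix of cluster $g$. Given the regressors, the error part has mean square at most

$$CG^{-2}\sum_gw_g^2\le C\Big(G^{-1}\max_gw_g\Big)\Big(G^{-1}\sum_gw_g\Big).$$

This tends to zero in probability by regularity. ∎

**Proof of Theorem 3.1.** If the points move parallel to a fixed direction, $\det S_n$ is a nonnegative quadratic form in their coordinates along that direction. Result 6.1(c) therefore applies to each set $\{\det S_n\le z\}$.

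Rearrangement preserves entropy and does not increase the logarithmic moment. Hence $q^*\in\mathcal R$ and

$$\Phi_\nu(q)\ge\Phi_\nu(q^*)\ge\Phi_\nu(f_\nu).$$

Affine images of $f_\nu$ attain equality. Any $q$ attaining equality minimizes $\Phi_\nu$ over $\mathcal D$, so Lemma 6.7 and Theorem 2.1 identify it as such an image. ∎

**Proof of Theorem 3.2.** Write $\Phi_n$ when all clusters have size $n$. A sample covariance matrix is the average of the sample covariance matrices of its subsamples of any given size. By concavity of $\log\det$, the sequence $\mathbb E_qL_n$ is nondecreasing. For the standard normal density $\varphi$, Jensen's inequality bounds it by zero. Thus, whenever $d+2\le n\le\min_gN_g$,

$$\Phi_n(f_\nu)\le\Phi_\nu(f_\nu)\le\Phi_\nu(\varphi)\le\int\varphi\log\varphi .$$

Take any sequence with $\min_gN_g\to\infty$. By Lemma 6.6, a rescaled subsequence of the $f_\nu$ converges in $L^1$ to some $q\in\mathcal R$ with $\Phi_n(q)\le\int\varphi\log\varphi$ for all $n\ge d+2$.

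Let $\sigma^2=\mathbb E_q|X|^2/d\in(0,\infty]$. The matrix $S_n/(n-1)$ is a U-statistic with kernel $\frac12(x-y)(x-y)'$. Truncating the kernel by the size of $|x-y|$ and applying the strong law gives $\liminf_nL_n\ge d\log\sigma$ almost surely. Also, $L_n$ is bounded below by the U-statistic with the integrable kernel $L_{d+1}$, so its negative parts are uniformly integrable. Fatou's lemma gives

$$d\log\sigma+\int q\log q\le\int\varphi\log\varphi .$$

Hence $\sigma<\infty$, and $q$ has at least the entropy of the normal law with the same covariance matrix. So $q$ is normal. Every sequence has such a subsequence, and the distance to the normal family is unchanged by rescaling. The theorem follows. ∎

**Proof of Theorem 3.3.** By affine equivariance, take $F=N(0,I_d)$. Put $r=\sqrt{(n-1)/n}$ and $w=(X_1-\bar X)/r$. Then $w\sim N(0,I_d)$ and $S_n=S_-+ww'$, where $S_-$ is Wishart with $n-2$ degrees of freedom. The three objects $\bar X$, $w$ and $S_-$ are independent.

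The diagonal entries of $S_n^{-1}$ are reciprocals of $\chi^2_{n-d}$ variables. So $(\operatorname{tr}S_n^{-1})^{1/2}$ has moments of every order below two, and the expectations that follow converge absolutely.

By symmetry, $\mathbb E[S_n^{-1}w\mid w]$ is parallel to $w$. The variable $V=|w|^2/(w'S_-^{-1}w)$ is $\chi^2_{n-1-d}$ and independent of $w$. The Sherman–Morrison formula gives $w'S_n^{-1}w=|w|^2/(V+|w|^2)$. Hence

$$\mathbb E\,b_n[m]=nr\,\mathbb E\,\frac{w\,m(\bar X+rw)}{V+|w|^2}.$$

Substitute

$$\frac1z=\int_0^1s^{-3}\exp\{-\tfrac12(s^{-2}-1)z\}\,\mathrm ds,\qquad z=V+|w|^2 .$$

The exponential factor replaces $w$ by $sw$ and multiplies the expectation by $s^{n-1}$. Normal integration by parts in $w$ then gives

$$\mathbb E\,b_n[m]=(n-1)\int_0^1s^{n-2}\,\mathbb E\nabla m(\bar X+rsw)\,\mathrm ds .$$

The vector $\bar X+rsw$ is centred normal with covariance $\{1+(n-1)s^2\}I_d/n$, which proves the first formula. The second follows from $\mathbb EB^2=(n-1)/(n+1)$. ∎

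**Proof of Corollary 3.1.** Let $\bar b_l$ and $s_l^2$ be the sample mean and variance of the cluster slopes in superblock $l$. Each term of $T_{SB}$ is at least the corresponding term for the slope alone. Pair each superblock $l$ with clusters of size 5 with a superblock $l'$ with clusters of size 18. By the Cauchy–Schwarz inequality, the pair contributes at least

$$\frac{P(\bar b_l-\bar b_{l'})^2}{s_l^2+s_{l'}^2}.$$

The slopes have finite variances, and by Theorem 3.3 their two means differ. So for some $c>0$, the contribution exceeds $cP$ with probability tending to one. By Markov's inequality, this holds for at least half of the pairs with probability tending to one. On that event $T_{SB}\ge cPD/4$, and therefore $Z\to\infty$. ∎
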